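# Blackwell Bridges: the cost of zero-shot inpainting and posterior sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model is trained on one distribution of corruptions and then used, without retraining, to invert others. We determine when a small training loss guarantees that this works, and at what cost. For every measurement of quantized images, and every training distribution made of monotone noise paths, the optimal worst-case number of network calls equals, up to polynomial factors, the value of a coupling problem that we call a **Blackwell bridge**. One two-stage importance sampler attains this value, and no black-box algorithm does better. For tokenwise measurements, the exact exponent is given by the *unique information* of Bertschinger et al.

For inpainting $N$ binary pixels from a fraction $\sigma$ of them, synchronous diffusion needs only $2^{\sigma(1-\sigma)N+o(N)}$ calls, exponentially fewer than rejection sampling. No training corruption of any kind improves this exponent on more than a vanishing fraction of masks. With polynomial resources, a sampler of per-pixel timesteps can guarantee at most $N^{O(\log N)}$ of the $2^N$ masks.

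## 1 Introduction

Diffusion models are widely used as priors for inpainting, super-resolution and other inverse problems. Methods such as RePaint [2], guidance [3] and sequential Monte Carlo [4] call a pretrained denoiser many times, and aim to sample the image given a measurement that never appeared in training.

For standard diffusion this can be intractable even when the training loss is negligible [5]. A natural response is to train on more corruptions. Papa et al. [1] give each pixel its own noise level, so that inpainting becomes one schedule among many. They find that the timestep sampler matters: independent timesteps hurt generation, while their AsyncPatch sampler supports both generation and inpainting. Their ELBO averages over monotone paths, but says nothing about which conditional tasks the trained model supports.

This is the question we study. Given the corruptions used in training, which measurements can be inverted, and with how many network calls? The answer must account for every inference algorithm, including those that re-noise, backtrack or query unfamiliar inputs.

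We show that only two costs matter. The algorithm must *guess* what a training input knows and the measurement does not. It must then *reject* samples to enforce what the measurement knows and the training input does not. The two costs add, although one might expect them to multiply.

Our contributions are the following:

1. We characterize the query complexity of zero-shot posterior sampling up to polynomial factors, and give a sampler that is optimal for every measurement (Theorem 1).
2. We evaluate the cost of inpainting any given mask (Theorem 2). On almost all masks, no corruption has a better exponent than synchronous Gaussian noise (Theorem 3).
3. We find the exact exponent for tokenwise measurements, which gives unique information an operational meaning (Theorem 4).
4. We show that hardness for almost all masks persists when the algorithm can read the weights, assuming one-way functions (Theorem 5).

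## 2 Zero-shot inference with joint diffusion

Images lie in a finite set $\mathcal X\subset[-1,1]^N$, with $N\ge2$, and $X\sim p$. A *measurement* is a channel $V(y|x)$ with a finite output alphabet. A *training corruption* is a channel $W$ from $x$ to the whole network input $z$, noise levels included. We write $W(z|x)$ for its density with respect to $dz$, the law of $Z$ when $X$ is uniform. Logarithms are natural.

A denoiser is a map $D$ from inputs to $[-1,1]^N$. Its excess loss is
$$\mathcal E(D;p)=\mathbb E\,\|D(Z)-\mathbb E[X|Z]\|^2 .$$

> **Definition 1 (Solver).** A $(T,\varepsilon,\delta)$-solver receives $Y$, makes at most $T$ adaptive calls to $D$ on arbitrary inputs, and outputs $\hat X\in\mathcal X$. For every $p$ and every $D$ with $\mathcal E(D;p)\le\varepsilon$, the laws of $(\hat X,Y)$ and $(X,Y)$ must be within $\delta$ in total variation.

The solver knows $V$ and $W$, may be randomized, and has unlimited computation. By convention, $W$ outputs the clean image, flagged as clean, with probability $1/2$. The correct answer on such inputs is known, so the convention only rescales $\varepsilon$ by two.

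In *joint diffusion* [1, 20], a timestep sampler draws signal-to-noise ratios $\gamma\in[0,\infty)^N$. After rescaling, a noisy input is
$$Z=(\gamma,\xi),\qquad \xi_i\sim\mathcal N(\gamma_iX_i,\gamma_i)\ \text{ independently}.$$

We call $W$ *path-based* if $\gamma=\gamma(U)$, where $U$ is uniform on $[0,1]$ and $\gamma(\cdot)$ is an independent random path such that:

- $\gamma(0)=0$, and each coordinate is nondecreasing and $G$-Lipschitz, with $G\ge1$;
- a fixed decoder recovers every $x$ at level $\gamma(1)$, with error probability at most $\eta_0$.

We call it *regular* if also $G$ is polynomial in $N$ and $\eta_0=N^{-\omega(1)}$. Synchronous diffusion is path-based, and so is the AsyncPatch sampler (Section 5).

We first record that training along paths gives both a sampler and a likelihood. The proof is in Appendix A.

> **Lemma 1 (Sampling and scoring along paths).** Let $W$ be path-based and $L\ge1$ an integer. There is a kernel $F(d\omega|z)$, independent of $p$ and $D$, and for each $D$ a law $\hat P$ of $(X,Z,\omega)$, with the following properties.
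>
> 1. The density $\lambda(z,\omega)$ of $(Z,\omega)$ under $\hat P$, relative to $dz\,F(d\omega|z)$, can be evaluated with $L$ calls. The law $\hat P(x|z,\omega)$ can be sampled with $L$ calls.
> 2. If $\mathcal E(D;p)\le\varepsilon$, then $\hat P$ is within $\sqrt{G(\varepsilon+N/L)}+\eta_0$ in total variation of $P=p(x)W(z|x)\,dz\,F(d\omega|z)$.

Our central object compares two channels and does not involve the data.

> **Definition 2 (Blackwell bridge).** Let $A,K\ge1$. An $(A,K,\delta)$-bridge between $V$ and $W$ consists of a function $Q(y,z|x)\ge0$ and Markov kernels $r(z|y)$ and $s(y|z)$ such that
> $$\int Q(y,z|x)\,dz\le V(y|x),\qquad \sum_yQ(y,z|x)\le K\,W(z|x), \tag{1}$$
> $$Q(y,z|x)\le A\,V(y|x)\,r(z|y),\qquad Q(y,z|x)\le A\,W(z|x)\,s(y|z), \tag{2}$$
> and the mass $\sum_y\int Q(y,z|x)\,dz$ is at least $1-\delta$ for every $x$.

Condition (1) couples the measurement to an input that is not too rare in training. Condition (2) says that each can be guessed from the other, without seeing $x$, in about $A$ attempts. When $A=K=1$ and $\delta=0$, each channel is a garbling of the other, which is Blackwell equivalence [6].

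We can now state the main result.

> **Theorem 1 (Solvers and bridges).** Let $0<\varepsilon,\delta\le1$.
>
> **(a)** Let $W$ be any corruption, and suppose a $(T,\varepsilon,\delta)$-solver exists. For an integer $B\ge2$, put $R_B=1+\lfloor\log_B|\mathcal X|\rfloor$. Then there is an $(A,K,6R_B\delta)$-bridge with
> $$K=\frac{24N}{\varepsilon\delta},\qquad A=\frac{BR_BK^3}{\delta^2}\,(T+1).$$
>
> **(b)** Let $W$ be path-based. Suppose an $(A,K,\delta)$-bridge exists and $\eta_0\le\delta/(2K)$. Then there is a $(T,\varepsilon,15\delta)$-solver with
> $$\varepsilon=\frac{\delta^2}{8GK^2},\qquad T=2\lceil N/\varepsilon\rceil\lceil A/\delta^2\rceil .$$

The proof is in Appendix B. Both directions are linear in $T$ and $A$. The required loss in (b) does not depend on $A$, so an inverse-polynomial loss can support exponentially many calls.

In particular, suppose that $W$ is regular and $\log|\mathcal X|$ is polynomial, and take $B=2$. Solvers with polynomial $T$ and $1/\varepsilon$ exist for every inverse-polynomial $\delta$ if and only if bridges with polynomial $A$ and $K$ do.

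## 3 Optimal inference and the limits of training

### 3.1 The bridge sampler

The solver in Theorem 1(b) builds one pool of candidate inputs and reuses it.

**Bridge sampling**, given $y$, with $J=\lceil A/\delta^2\rceil$:

1. For $j=1,\dots,J$, draw $z_j\sim r(\cdot|y)$ and $\omega_j\sim F(\cdot|z_j)$.
2. Set $w_j=\lambda(z_j,\omega_j)\,s(y|z_j)/r(z_j|y)$.
3. Repeat at most $J$ times:
   - Draw $j$ with probability proportional to $w_j$, and draw $x\sim\hat P(\cdot|z_j,\omega_j)$.
   - Return $x$ with probability $Q(y,z_j|x)\big/\big(A\,W(z_j|x)\,s(y|z_j)\big)$.
4. If nothing was returned, output an arbitrary image.

Most candidates may be far from the training distribution, where $D$ is arbitrary. They cannot take over the pool, because the weights come from a normalized density.

### 3.2 Inpainting

Let $\mathcal X=\{\pm1\}^N$ and $Y=X_S$, where the mask $S$ is the set of observed pixels. Draw $X$ from the uniform law $\pi$, and $Z\sim W(\cdot|X)$. Define
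$$a_S=\log\frac{\pi(X|X_S,Z)}{\pi(X|X_S)},\qquad b_S=\log\frac1{\pi(X_S|Z)} .$$
Here $a_S$ is what the training input reveals about the hidden pixels, and $b_S$ is what it misses about the observed ones. For joint diffusion,
$$a_S=\sum_{i\notin S}\log\frac{2}{1+e^{-2X_i\xi_i}},\qquad b_S=\sum_{i\in S}\log\big(1+e^{-2X_i\xi_i}\big). \tag{3}$$
Let $\Delta_S(\kappa)$ be the least $t\ge0$ such that $\mathbb P(\max\{a_S,b_S\}\le t)\ge\kappa$.

> **Theorem 2 (Cost of a mask).**
>
> **(a)** For any $W$, every $(T,\varepsilon,1/12)$-solver satisfies
> $$\log(T+1)\ge\Delta_S\Big(\frac{\varepsilon}{1152N}\Big)-O\Big(\log\frac N\varepsilon\Big).$$
>
> **(b)** If $W$ is path-based and $\eta_0\le\kappa\delta/2$, there is a $\big(T,\kappa^2\delta^2/(8G),15\delta\big)$-solver with
> $$\log T\le\Delta_S(\kappa)+O\Big(\log\frac{GN}{\kappa\delta}\Big).$$

One might hope to design a corruption that is close to every mask. The next result rules this out, even for corruptions that are neither Gaussian nor pixelwise.

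> **Theorem 3 (Synchronous diffusion is optimal for almost every mask).** Consider masks with $|S|=\sigma N$, where $0<\sigma<1$.
>
> **(a)** Fix any $W$ and $\varepsilon$, and put $\ell=\log(N/\varepsilon)$. For all but a $1/N$ fraction of masks, every $(T,\varepsilon,1/12)$-solver satisfies
> $$\log(T+1)\ge\sigma(1-\sigma)N\log2-O\big(\sqrt{N\ell}\,\log N+\ell\big).$$
>
> **(b)** For the synchronous path $\gamma_i(u)=Nu$ and large $N$, every mask has a solver with error $O(1/N)$, inverse-polynomial $\varepsilon$, and
> $$\log T\le\sigma(1-\sigma)N\log 2+O(\sqrt N).$$

Both theorems are proved in Appendix C. When half of the image is observed, rejection sampling and enumeration of the hidden half each cost $2^{N/2}$ in the worst case. The bridge sampler costs $2^{N/4+o(N)}$.

The hard data distribution in (a) depends on the mask. Guarantees averaged over a random mask form a different problem, obtained by making the mask part of $Y$. Theorem 1 covers that problem too.

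### 3.3 Tokenwise measurements

Let $\mathcal X=\mathcal A^n$, where a token in the fixed finite set $\mathcal A$ is a pixel or a small block. Suppose that $V$ applies a fixed channel to each token independently. This includes random masks, colorization and blockwise downsampling.

Let the noise paths of the tokens be independent copies of a fixed random path on $[0,1)$ that is continuous and nondecreasing from $0$ to $\infty$. Training draws $U$ uniformly from $[0,u_n]$, where $u_n\uparrow1$. We assume that the corruption is regular after rescaling time.

For a single token $X_1\sim\pi$, let $Y_1$ be its measurement and $Z_u$ its noisy version at time $u$. The *unique information* [7] is
$$\mathrm{UI}_\pi(Z_u\setminus Y_1)=\inf I(X_1;Z_u\,|\,Y_1),$$
where the infimum is over joint laws with the given marginals of $(X_1,Y_1)$ and $(X_1,Z_u)$. Define $\mathrm{UI}_\pi(Y_1\setminus Z_u)$ symmetrically, and set
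$$d^*=\sup_\pi\ \inf_{0<u<1}\ \max\big\{\mathrm{UI}_\pi(Z_u\setminus Y_1),\ \mathrm{UI}_\pi(Y_1\setminus Z_u)\big\}.$$

> **Theorem 4 (The exponent is unique information).** For every $\eta>0$ there are solvers with $T\le e^{n(d^*+\eta)}$ for large $n$, inverse-polynomial $\varepsilon$, and $\delta\to0$. Conversely, any solvers with $\varepsilon=e^{-o(n)}$ and $\delta\to0$ satisfy $T+1\ge e^{nd^*-o(n)}$.

The proof is in Appendix D.

### 3.4 Access to the weights

The bounds above treat the network as a black box. A qualitative version holds without that restriction (Appendix E).

> **Theorem 5 (Hardness for small networks).** Assume one-way functions secure against polynomial-size circuits. Fix any timestep sampler with polynomially bounded $\gamma$. For all but an $e^{-\Omega(\sqrt N)}$ fraction of sets $S$, there is an efficiently samplable $p$ on $\{\pm1\}^N$ with a polynomial-size denoiser of excess loss $e^{-\Omega(\sqrt N)}$, for which no polynomial-size circuit inpaints from $X_S$ with error at most $1/2$.

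## 4 Related Work

The closest work is by Gupta et al. [5]. Assuming one-way functions, they construct distributions with efficient synchronous scores for which posterior sampling is intractable. Under a stronger assumption they show that exponential time is necessary. They do not determine the exponent or treat general training corruptions. Theorem 5 adapts their idea of observing the output of a one-way function while hiding its input.

**Query lower bounds.** Xun and Price [8] and later work [9, 10] bound the cost of unconditional sampling using random codebooks and scores that hide the codewords. The denoiser in Appendix B.2 is of this type, and its accuracy is a soft-covering estimate [16]. Our addition is to extract a coupling from an arbitrary solver, by an argument in the spirit of the hard-core lemma [18], and to show that this coupling suffices for sampling.

**Posterior sampling and heterogeneous noise.** Efficient guarantees are known under further assumptions on the prior or the measurement [11, 12]. Exact conditioning of autoregressive models is hard in general [19]. Heterogeneous noise levels are used in [1, 20, 21], and the choice of training masks is studied in [22].

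**Comparison of channels.** Unique information was introduced in [7], building on Blackwell's order [6], and bounds the one-way secret key rate [13]. Channel degradation also governs computational wiretap coding [14]. The maximum of two conditional informations recalls information distance [15]. The sample size of one-stage importance sampling is determined in [17]. To our knowledge, these quantities have not previously been identified with the cost of reusing a denoiser.

## 5 Consequences for timestep samplers

We take binary pixels and regard a clean input as $\gamma\equiv\infty$. Let $S(\gamma)=\{i:\gamma_i\ge1\}$. The following is proved in Appendix C.

> **Corollary 1 (The mask must appear in training).** Suppose a joint diffusion has a $(T,\varepsilon,1/12)$-solver for $S$. Then with probability $\Omega(\varepsilon/N)$ over training inputs, $S(\gamma)$ differs from $S$ in only $O(\log(N(T+1)/\varepsilon))$ pixels. If $T$ and $1/\varepsilon$ are polynomial, at most $N^{O(\log N)}$ masks have such a solver.

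**Independent timesteps.** Suppose the $\gamma_i$ are independent, and each exceeds $1$ with a fixed positive probability. Then $|S(\gamma)|=\Omega(N)$ except with probability $e^{-\Omega(N)}$. Corollary 1 with $S=\emptyset$ shows that even unconditional generation needs $e^{\Omega(N)}$ calls when $\varepsilon=e^{-o(N)}$. In the worst case, no inference method repairs the mismatch observed in [1].

**AsyncPatch on coarse masks.** This sampler draws a mean time $\bar t$ and sets $t_j=t^-+\theta_j(t^+-t^-)$ on patch $j$, with independent uniform $\theta_j$. Both $t^-$ and $t^+$ are monotone in $\bar t$, so fixing the $\theta_j$ gives a monotone path. Assume that the signal-to-noise ratio runs from $0$ to at least $N$, with a polynomial Lipschitz constant in $t$. The corruption is then regular.

Let $S$ be a union of patches in a $k$-patch partition that is used with inverse-polynomial probability. With probability $N^{-O(k)}$, we have $\gamma_i\ge N/2$ on $S$ and $\gamma_i\le1/N$ elsewhere. On this event the positive parts of $a_S$ and $b_S$ have bounded means. By Theorem 2, $N^{O(k)}$ calls suffice at loss $N^{-O(k)}$.

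Synchronous training treats all masks of one size alike, so by Theorem 3(a) it needs $2^{N/4-o(N)}$ calls for a half image. Asynchronous training therefore gives an exponential gain on such coarse masks.

**Random masks.** Let each pixel be observed independently with probability $\sigma\in(0,1)$. If $d^*=0$, Pinsker's inequality with uniform $\pi$ gives couplings under which $\mathbb E[X_1|Z_u]$ is arbitrarily close in $L^2$ to $\mathbb E[X_1|Y_1]$. The law of $|\tanh\xi_1|$ would then approach $\mathrm{Bernoulli}(\sigma)$.

For synchronous diffusion and pixel-level AsyncPatch, this law is weakly continuous in $u\in[0,1]$. It is a point mass at each endpoint and has no atoms in between. Hence $d^*>0$, and both samplers need exponentially many calls even for a mask drawn independently of the model.

## 6 Conclusion

A small denoising loss guarantees a zero-shot task exactly when a bridge connects the measurement to the training inputs. The bridge determines the number of network calls and supplies an optimal sampler. Asynchronous training helps on the masks that it nearly contains, and cannot improve the exponent on most others.

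These are worst-case guarantees, and natural images or particular architectures may behave better. Theorem 1 counts calls and does not bound the time needed to find a bridge, although the inpainting bridges are explicit. Its upper bound also requires training along paths. A matching characterization for training distributions with gaps remains open.

## A Proof of Lemma 1

**The true process.** Let $\xi_i(u)=\gamma_i(u)X_i+\mathsf B_i(\gamma_i(u))$, with independent Brownian motions $\mathsf B_i$. Let $u_1<\dots<u_L$ be the points of $(U+\mathbb Z/L)\cap[0,1)$, and put $u_0=0$ and $u_{L+1}=1$. Write $Z^k=(\gamma(u_k),\xi(u_k))$.

Toss a fair coin. On heads, set $Z=(\gamma(U),\xi(U))$, and let $\omega$ consist of the path, $U$, and the states $Z^k$ with $u_k<U$. On tails, set $Z=X$, and let $\omega$ consist of the path, $U$, and all the states. In both cases $Z$ is a sufficient statistic of $(Z,\omega)$ for $X$. So the conditional law $F$ of $\omega$ given $(X,Z)$ depends only on $Z$.

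**The model.** Define $\hat P$ in the same way, but generate the states by
$$\xi_i(u_{k+1})-\xi_i(u_k)\sim\mathcal N\big(h_{ki}D_i(Z^k),\,h_{ki}\big),\qquad h_{ki}=\gamma_i(u_{k+1})-\gamma_i(u_k),$$
with drift zero when $k=0$. Obtain $X$ by decoding $Z^{L+1}$.

The measure $dz\,F$ is the true law of $(Z,\omega)$ for uniform data. Given the path, $U$ and the coin, it has a known positive density on the same nondegenerate increments. Thus $\lambda$ is a ratio of explicit densities, which proves the first claim.

**The error.** Let $m(u)=\mathbb E[X|\gamma(u),\xi(u)]$. Given the path, $m$ is a martingale, and $\xi_i$ has drift $\dot\gamma_im_i$ in the filtration of $\xi$. By Girsanov's theorem and data processing, the KL divergence from the true states to the model states is at most
$$\frac G2\,\mathbb E\sum_{k=0}^{L}\int_{u_k}^{u_{k+1}}\|m(u)-D(Z^k)\|^2\,du,$$
with $D(Z^0)$ read as zero. The term $k=0$ is at most $N/L$. By orthogonality of martingale increments, the others sum to at most
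$$\frac1L\sum_{k=1}^L\Big(\mathbb E\|m(u_{k+1})-m(u_k)\|^2+\mathbb E\|m(u_k)-D(Z^k)\|^2\Big)\le\frac NL+2\varepsilon .$$
Here we used that a uniformly chosen grid point is uniform on $[0,1]$. Pinsker's inequality and the decoding error $\eta_0$ give the second claim. ∎

## B Proof of Theorem 1

Section B.1 proves part (b). For part (a), Section B.2 builds an accurate denoiser that reveals a data point only on informative inputs. Section B.3 shows that a solver must guess such an input. Section B.4 turns the guesses into a coupling, and Section B.5 concludes.

### B.1 Analysis of the bridge sampler

Apply Lemma 1 with $L=\lceil N/\varepsilon\rceil$. Then $\mathrm{TV}(P,\hat P)\le\delta/K$, and the sampler makes at most $2JL$ calls.

Put $k(y|x,z)=Q(y,z|x)/W(z|x)$, with $0/0=0$, so that $\sum_yk\le K$. Let $\nu_y(x)=p(x)V(y|x)$. We write $|\cdot|$ for total mass, so $|\nu_y|=p(y)$.

**Step 1: One trial.** Fix $y$ and the pool. One trial returns $x$ with probability $\hat\nu_y(x)/(A\bar w_y)$, where
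$$\bar w_y=\frac1J\sum_jw_j,\qquad \hat\nu_y(x)=\frac1J\sum_j\frac{\lambda(z_j,\omega_j)\,\hat P(x|z_j,\omega_j)\,k(y|x,z_j)}{r(z_j|y)} .$$
Since $k=0$ wherever $r=0$, the mean $\mathbb E\hat\nu_y$ is the $x$-marginal of $k\hat P$.

**Step 2: Bias.** Split $\hat P$ into $P\wedge\hat P$ and a remainder of mass at most $\delta/K$. Split $\hat\nu_y=\nu_y^0+\nu_y^1$ accordingly. By (1),
$$\mathbb E\nu_y^0\le\nu_y,\qquad\sum_y\mathbb E|\nu_y^0|\ge1-2\delta,\qquad\sum_y\mathbb E|\nu_y^1|\le\delta .$$
Therefore $\sum_y\|\mathbb E\hat\nu_y-\nu_y\|_1\le3\delta$.

**Step 3: Fluctuations.** The mass $|\nu_y^0|$ is an average of $J$ independent nonnegative terms. By (2), each is at most
$$\sum_xp(x)\,Q(y,z_j|x)/r(z_j|y)\le A\,p(y).$$
Each has mean at most $p(y)$, so $\operatorname{Var}|\nu^0_y|\le Ap(y)^2/J\le\delta^2p(y)^2$. With Step 2, this gives
$$\sum_y\mathbb E\,\big||\hat\nu_y|-p(y)\big|\le4\delta. \tag{4}$$

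With unlimited trials, the output given the pool has law $\hat\nu_y/|\hat\nu_y|$, defined arbitrarily if $\hat\nu_y=0$. By (4) and Step 2,
$$\sum_y\Big\|p(y)\,\mathbb E\frac{\hat\nu_y}{|\hat\nu_y|}-\nu_y\Big\|_1\le7\delta .$$
The total variation error is thus at most $3.5\delta$.

**Step 4: Number of trials.** By (4), $|\hat\nu_Y|<p(Y)/2$ has probability at most $8\delta$. Also
$$\sum_y\mathbb E\bar w_y\le\sum_y\mathbb E_{\hat P}\,s(y|Z)=1,$$
so $\bar w_Y>p(Y)/\delta$ has probability at most $\delta$. Outside these two events, each trial succeeds with probability at least $\delta/(2A)$. All $J$ trials then fail with probability at most $e^{-1/(2\delta)}\le2\delta$. The total error is at most $15\delta$. ∎

### B.2 A denoiser that hides its data

In Sections B.2–B.4, assume that $Z$ takes finitely many values and that the solver tolerates loss $\varepsilon/2$. Densities are now taken with respect to counting measure.

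Put $\theta=1/K=\varepsilon\delta/(24N)$. Fix a prior $\pi$ of full support, with output laws $\pi(y)$ and $\pi(z)$. Define
$$\ell_V(x,y)=\frac{V(y|x)}{\pi(y)},\qquad\ell_W(x,z)=\frac{W(z|x)}{\pi(z)} .$$

Fix an integer $M\ge1$ and a set $E$ of pairs $(x,z)$ whose probability under $\pi(x)W(z|x)$ is at most $\theta$. Call $(x,z)$ *visible* if it lies outside $E$ and $\ell_W(x,z)>\theta^2M$.

Draw codewords $X^1,\dots,X^M$ independently from $\pi$, and let $p$ be their empirical law. Define measures on $\mathcal X$ by
$$\Phi_z(x)=W(z|x)\,p(x),\qquad\tilde\Phi_z(x)=W(z|x)\cdot\begin{cases}p(x)&\text{if }(x,z)\text{ is visible},\\ \pi(x)&\text{otherwise}.\end{cases}$$
Let $D(z)$ be the mean of $\tilde\Phi_z$ after normalization, or zero if $\tilde\Phi_z=0$.

> **Lemma 2 (Accuracy).** With probability at least $1-\delta$ over the codewords, $\mathcal E(D;p)\le\varepsilon/2$.

*Proof.* For $|f|\le1$, the difference $(\Phi_z-\tilde\Phi_z)(f)$ equals $\pi(z)$ times the centered empirical mean of
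$$f(x)\,\ell_W(x,z)\,\mathbf 1\{(x,z)\text{ is not visible}\}.$$
Pairs in $E$ contribute at most $2\theta$ to the expected absolute value, summed over $z$. The other invisible pairs have $\ell_W\le\theta^2M$. Since $\mathbb E_\pi\ell_W(X,z)\le1$, their empirical mean has variance at most $\theta^2$. Thus
$$\mathbb E\sum_z|(\Phi_z-\tilde\Phi_z)(f)|\le3\theta .$$

Let $m(z)$ be the posterior mean under $p$. Then
$$\Phi_z(1)\big(m_i(z)-D_i(z)\big)=(\Phi_z-\tilde\Phi_z)(x_i)-D_i(z)\,(\Phi_z-\tilde\Phi_z)(1).$$
Since $(m_i-D_i)^2\le2|m_i-D_i|$, we get $\mathbb E\,\mathcal E(D;p)\le12N\theta=\varepsilon\delta/2$. Markov's inequality finishes the proof. ∎

### B.3 From a solver to a list

Let $(X,Y)$ have law $\pi(x)V(y|x)$. Its *level* is $\max\{0,\lfloor\log_B(\delta\ell_V(X,Y))\rfloor\}$. Since $\ell_V\le1/\pi(X)$, we have $\mathbb E\ell_V\le|\mathcal X|$. So the level is less than $R_B$ except with probability $\delta$. Let $R\in[1,R_B]$ be the number of levels below $R_B$ that have positive probability.

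Put $c=\theta^2\delta/B$. Call $z$ *suitable* for $(x,y)$ if $(x,z)\notin E$ and $\ell_W(x,z)\ge c\,\ell_V(x,y)$.

> **Lemma 3 (Lists).** For each $E$ as above, there is a random list of $A_1=R(T+1)$ inputs, generated from $Y$ alone, that contains a suitable input with probability at least $1-\delta_1$. Here $\delta_1=(3R+1)\delta+2\theta$.

*Proof.* Fix one of the $R$ levels, say $l$, and take $M=B^l$. On this level,
$$M-1\le\delta\,\ell_V(X,Y)<BM. \tag{5}$$
Realize $X$ as $X^I$ for a uniform index $I$, and run the solver on $Y$ with the denoiser of Section B.2.

An exact sample from the posterior under $p$ differs from $X$ with probability at most $\sum_{j\ne I}\ell_V(X^j,Y)/\ell_V(X,Y)$. Given $(X,Y)$, this has mean $(M-1)/\ell_V(X,Y)$, which is at most $\delta$ on level $l$. Adding the solver's error and the failure probability in Lemma 2 gives
$$\mathbb P(\text{level }l,\ \hat X\ne X)\le3\delta. \tag{6}$$

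Define $D^-$ by deleting the mass $1/M$ of the $I$-th codeword from $p$ in the formula for $\tilde\Phi_z$. Then $D^-$ is independent of $(X,Y)$, and $D^-(z)=D(z)$ unless $(X,z)$ is visible.

Run the solver with $D^-$ and the same coins. List its queries, followed by its output regarded as a clean input. This list is generated from $Y$ and independent randomness. On level $l$ there are two cases.

- Some query $z$ makes $(X,z)$ visible. By (5), $z$ is suitable.
- No query does, so the two runs coincide. Outside the event in (6), the last entry is then the clean image $X$. It has $\ell_W=1/\pi(X)\ge\ell_V$, so it is suitable unless $(X,X)\in E$.

Clean inputs have probability $1/2$, so $\mathbb P((X,X)\in E)\le2\theta$. Concatenate the lists of the $R$ levels, padding if needed, and add the failure probabilities. ∎

### B.4 From lists to a coupling

Let $\mathcal K$ be the set of pairs $(Q,r)$, with $Q\ge0$ and $r$ a Markov kernel, such that
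$$\sum_zQ\le V,\qquad Q\le A_1Vr,\qquad Q=0\ \text{ wherever }\ \ell_W<c\,\ell_V .$$
This set is compact and convex. Write $\|Q\|=\sum_{x,y,z}\pi(x)Q(y,z|x)$.

For each admissible $E$, Lemma 3 gives an element $(Q',r')$ of $\mathcal K$ that vanishes on $E$ and has $\|Q'\|\ge1-\delta_1$. To obtain it, let $Q'$ select the first suitable entry of the list, and let $r'$ select a uniform entry.

**Step 1: Avoid overused inputs.** Let $\phi$ be a function with $\phi'(t)=\min\{1,(2-t)_+\}$. Choose $(Q,r)\in\mathcal K$ to maximize
$$\sum_{x,z:\,W>0}\pi(x)\,K\,W(z|x)\,\phi\big(t(x,z)\big),\qquad t(x,z)=\frac{\sum_yQ(y,z|x)}{K\,W(z|x)} .$$
The set $E=\{t>1\}$ has probability at most $\|Q\|/K\le\theta$. Take the corresponding $Q'$. Since $\phi'(t)=1$ outside $E$, first-order optimality gives
$$\|\phi'(t)Q\|\ge\|\phi'(t)Q'\|=\|Q'\|\ge1-\delta_1 .$$
Replace $Q$ by $\phi'(t)Q$. It remains in $\mathcal K$. Since $t\phi'(t)\le1$, it now also satisfies $\sum_yQ\le KW$.

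**Step 2: Reverse the kernel.** Put $\bar r(z)=\sum_y\pi(y)r(z|y)$ and $s(y|z)=\pi(y)r(z|y)/\bar r(z)$, with $s$ arbitrary where $\bar r=0$. On the support of $Q$,
$$Q\le A_1\,\ell_V\,\pi(y)\,r(z|y)\le\frac{A_1}{c}\,W(z|x)\,s(y|z)\,\frac{\bar r(z)}{\pi(z)} .$$
The inputs with $\bar r(z)>(K/\delta)\pi(z)$ have $\pi$-probability at most $\delta/K$. Setting $Q=0$ on them reduces $\|Q\|$ by at most $\delta$. We obtain a triple $(Q,r,s)$ satisfying (1) and (2), with
$$A=\frac{A_1K}{c\,\delta}=\frac{BRK^3}{\delta^2}(T+1),\qquad\|Q\|\ge1-\delta_1-\delta. \tag{7}$$

### B.5 Concluding the proof of Theorem 1

**From averages to every image.** Bound $R$ by $R_B$ in (7). The triples satisfying (1) and (2) then form a compact convex set that does not depend on $\pi$. The mass bound holds for every full-support $\pi$, and hence for every $\pi$ by continuity. By the minimax theorem, one triple has that mass at every $x$.

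**From finite to general inputs.** Return to a general $W$, whose densities are bounded by $|\mathcal X|$. Partition the inputs into finitely many cells on which every $W(\cdot|x)$ oscillates by at most $\eta$. Keep the clean inputs as singletons. Let $W'$ output the cell $C$ that contains $Z$, and let $|C|$ be its $dz$-measure.

Resampling from $dz$ within the cell reproduces $W(\cdot|x)$ to within $\eta$ in total variation. So, for every $p$, the minimum mean squared errors under $W$ and $W'$ differ by at most $4N\eta$. If $\eta\le\varepsilon/(8N)$, the given solver is a $(T,\varepsilon/2,\delta)$-solver for $W'$.

Let $(Q',r',s')$ be the triple obtained for $W'$. For $z\in C$, set
$$Q(y,z|x)=\frac{Q'(y,C|x)}{W'(C|x)}\min\Big\{W(z|x),\frac{W'(C|x)}{|C|}\Big\},$$
together with $r(z|y)=r'(C|y)/|C|$ and $s(y|z)=s'(y|C)$. Any mass of $r'$ on null cells can be moved elsewhere. Conditions (1) and (2) are preserved, and each $x$ loses mass at most $K\eta$.

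Take also $\eta\le\delta/(2K)$. The missing mass is at most $(3R_B+2.5)\delta+2\theta\le6R_B\delta$. ∎

**Remark.** If the minimax step is omitted, the same proof gives a triple with $A$ as in (7) and $\pi$-average mass at least $1-6R\delta$.

## C Proofs of the inpainting results

### C.1 Proof of Theorem 2

**(a)** Under uniform $\pi$ we have $\ell_V(X,Y)=2^{|S|}$, so $R=1$. Apply the remark above with $B=2$ and $\delta=1/12$. It gives a triple of average mass at least $1/2$, with $K=288N/\varepsilon$ and $A=288K^3(T+1)$.

By the first inequality in (2), the $\pi Q$-mass of $\{a_S>t\}$ is at most
$$A\sum_y\pi(y)\int r(z|y)\sum_x\pi(x|y)\,\mathbf 1\{\pi(x|y)<e^{-t}\pi(x|y,z)\}\,dz\le Ae^{-t}.$$
By the second, the mass of $\{b_S>t\}$ is at most
$$A\int\sum_ys(y|z)\,\pi(y|z)\,\mathbf 1\{\pi(y|z)<e^{-t}\}\,dz\le Ae^{-t}.$$
For $t=\log(8A)$, the event $\{\max(a_S,b_S)\le t\}$ therefore has mass at least $1/4$. By (1), its training probability is at least $1/(4K)$. So $\Delta_S(1/(4K))\le\log(8A)$, as claimed.

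**(b)** Let $t=\Delta_S(\kappa)$. By (3), the event $\{\max(a_S,b_S)\le t\}$ has the same probability $\kappa'\ge\kappa$ given every $x$. Set
$$Q(y,z|x)=\frac1{\kappa'}\,\mathbf 1\{y=x_S\}\,W(z|x)\,\mathbf 1\{\max(a_S,b_S)\le t\},$$
with $r=\pi(z|y)$ and $s=\pi(y|z)$. At $y=x_S$ we have $W/r=e^{a_S}$ and $1/s=e^{b_S}$. This is an $(e^t/\kappa,1/\kappa,0)$-bridge, and Theorem 1(b) applies. ∎

### C.2 Proof of Theorem 3

**(a)** Put $e_i=-\log\pi(X_i|X_{<i},Z)$ and $g=\sum_ie_i=-\log\pi(X|Z)$. Then $a_S=(1-\sigma)N\log2-g+b_S$, so
$$\max\{a_S,b_S\}\ge\sigma a_S+(1-\sigma)b_S=\sigma(1-\sigma)N\log2+b_S-\sigma g. \tag{8}$$

We bound $b_S-\sigma g$ by a pointwise form of Han's inequality. Draw $S$ uniformly, and let $\bar e_i=\min\{e_i,\log N\}$. For $h>0$, each of the following fails with probability at most $e^{-h}$.

1. $b_S\ge\sum_{i\in S}e_i-h$. This is Markov's inequality, because
$$\mathbb E\big[e^{\sum_{i\in S}e_i-b_S}\,\big|\,S,Z\big]\le\sum_x\pi(x_S|Z)\prod_{i\notin S}\pi(x_i|x_{<i},Z)=1 .$$
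2. $\sum_{i\in S}\bar e_i\ge\sigma\sum_i\bar e_i-\sqrt{Nh}\log N$. This is Hoeffding's inequality for sampling without replacement.
3. $\sum_i(e_i-\bar e_i)\le h+2$. Given $(X_{<i},Z)$, the variable $e^{e_i-\bar e_i}\le1+e^{e_i}/N$ has mean at most $1+2/N$, so the product has mean at most $e^2$.

Together they give $b_S-\sigma g\ge-2h-2-\sqrt{Nh}\log N$.

Take $\kappa=\varepsilon/(1152N)$ and $h=\log(3N/\kappa)$. By Markov's inequality, for all but a $1/N$ fraction of masks this bound fails with probability less than $\kappa$. Now use (8) and Theorem 2(a).

**(b)** Let $I(\gamma)$ be the mutual information between a uniform bit and its noisy version. It is $\frac12$-Lipschitz, starts at $0$, and tends to $\log2$ exponentially fast. Choose $\gamma^*=O(\log N)$ with $I(\gamma^*)=\sigma\log2$.

For a common level in $[\gamma^*,\gamma^*+1/N]$, both sums in (3) have mean $\sigma(1-\sigma)N\log2+O(1)$ and variance $O(N)$. These levels have training probability $1/(2N^2)$. Chebyshev's inequality gives
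$$\Delta_S\big(1/(4N^2)\big)\le\sigma(1-\sigma)N\log2+O(\sqrt N).$$
Since $\eta_0\le Ne^{-N/2}$, Theorem 2(b) applies with $\delta=1/N$. ∎

### C.3 Proof of Corollary 1

Given $\gamma$, the mean of $e^{-(a_S+b_S)/2}$ is a product over pixels, and every factor is at most $1$.

For $i\notin S$, the factor is the Bhattacharyya coefficient between the joint law of $(X_i,\xi_i)$ and the product of its marginals. By data processing, it is at most an absolute constant $\varrho<1$ when $\gamma_i\ge1$. For $i\in S$, the factor is at most $\sqrt{(1+\mathbb E\tanh^2\xi_i)/2}$. After enlarging $\varrho$, this is at most $\varrho$ when $\gamma_i<1$. Hence
$$\mathbb P\big(\max\{a_S,b_S\}\le t\,\big|\,\gamma\big)\le e^t\varrho^{|S\triangle S(\gamma)|}.$$

Let $\kappa=\varepsilon/(1152N)$ and $t=\Delta_S(\kappa)$. The left side has mean at least $\kappa$, so the right side is at least $\kappa/2$ with probability at least $\kappa/2$. On this event $|S\triangle S(\gamma)|\le k_0$, where $k_0=O(t+\log(2/\kappa))$. Theorem 2(a) bounds $t$ and gives the first claim.

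Each $S(\gamma)$ is within distance $k_0$ of at most $(N+1)^{k_0}$ masks. Using a common bound for $k_0$, at most $2(N+1)^{k_0}/\kappa$ masks have a solver. ∎

## D Proof of Theorem 4

We may append the time $U$ to the input. Its conditional law given $Z$ does not depend on $X$, so bridges transfer in both directions by drawing $U$ or integrating it out. We regard clean inputs as $U=1$.

For a token prior $\pi$, let $h_Y=H(X_1|Y_1)$ and $h_Z(u)=H(X_1|Z_u)$. Let $h^*(u)$ be the supremum of $H(X_1|Y_1,Z_u)$ over couplings. The larger of the two unique informations is
$$d_\pi(u)=\max\{h_Y,h_Z(u)\}-h^*(u).$$
Both $h_Z$ and $h^*$ are nonincreasing, because an earlier input is a garbling of a later one. The function $h_Z$ is continuous and tends to zero at $1$. So allowing $u=1$ does not change $\inf_ud_\pi(u)$.

### D.1 Upper bound

Fix $\eta>0$. For each $\pi$, choose $u_0\in(0,1)$ and a coupled channel $x\mapsto(Y_1,Z_{u_0})$ for which both conditional informations are below $d^*+\eta$. Garbling extends the coupling to every $u\le u_0$.

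By monotonicity and continuity of the conditional entropies, both informations stay below $d^*+2\eta$ on some interval $[u_1,u_0]$, for all priors near $\pi$. Finitely many such neighborhoods cover the simplex.

Given $x$ with empirical law $\tau$, select a neighborhood containing $\tau$. Draw $U$ uniformly from its interval, and apply its coupling to each token independently. The resulting $Q$ satisfies (1) with a constant $K$, for large $n$.

Under the prior $\tau$, let $r_\tau$ be the conditional law of $(U,Z)$ given $Y$, and $s_\tau$ that of $Y$ given $(U,Z)$. With conditional probabilities computed at time $U$,
$$\frac{Q}{Vr_\tau}=\prod_i\frac{\tau(x_i|y_i,z_i)}{\tau(x_i|y_i)},\qquad\frac{Q}{Ws_\tau}\le K\prod_i\frac{\tau(x_i|y_i,z_i)}{\tau(x_i|z_i)} .$$

Given $(x,U)$, the logarithm of each product has mean at most $n(d^*+2\eta)$. Its variance is $O(n)$, because $\sum_aq_a\log^2q_a\le|\mathcal A|$ for every probability vector $q$. Restricting $Q$ to the event that both products are at most $e^{n(d^*+3\eta)}$ loses mass $O(1/n)$.

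Average $r_\tau$ and $s_\tau$ over the at most $(n+1)^{|\mathcal A|}$ empirical laws. This gives a bridge with $A=e^{n(d^*+3\eta)}n^{O(1)}$. Apply Theorem 1(b), and recall that $\eta$ was arbitrary.

### D.2 Lower bound

We may assume $\delta\ge1/n$. Apply Theorem 1(a) with $B=1+\lceil|\mathcal X|^{\sqrt\delta}\rceil$. For large $n$, it gives an $(A,K,1/2)$-bridge with $\log K=o(n)$ and $\log A\le\log(T+1)+o(n)$.

Fix $\pi$. Under $\pi^{\otimes n}Q$, either $\{h_Z(U)\le h_Y\}$ or its complement has mass at least $1/4$. Let $\bar P$ be the normalized restriction to that event. By (1), its $(X,Y)$-marginal is at most $4\pi^{\otimes n}V$, and its $(X,Z)$-marginal is at most $4K\pi^{\otimes n}W$.

**Step 1: The conditional entropy is large.** In the first case, (2) gives
$$\bar P(x,y,z)\le4A\,\pi(x|y)\,\pi(y)\,r(z|y).$$
Take logarithms and expectations. The KL divergence from $\bar P(y,z)$ to $\pi(y)r(z|y)$ is nonnegative, so
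$$H_{\bar P}(X|Y,Z)\ge\bar{\mathbb E}[-\log\pi(X|Y)]-\log(4A).$$

Under $\pi^{\otimes n}V$, the variable $-\log\pi(X|Y)$ is a sum of independent nonnegative terms with bounded second moments. It is below $n(h_Y-\eta)$ with probability $e^{-\Omega(\eta^2n)}$. Its mean under $\bar P$ is therefore at least $nh_Y-o(n)$.

In the second case, use the other inequality in (2), condition on $U$, and use $\log K=o(n)$. In both cases,
$$H_{\bar P}(X|Y,Z)\ge n\,\bar{\mathbb E}\max\{h_Y,h_Z(U)\}-\log A-o(n). \tag{9}$$

**Step 2: The conditional entropy is small.** For a uniform token index $I$,
$$H_{\bar P}(X|Y,Z)\le n\,H_{\bar P}(X_I|Y_I,Z_I,U).$$
Given $U$, both pair marginals of $(X_I,Y_I,Z_I)$ are within expected total variation $o(1)$ of the prescribed ones. For $(X_I,Y_I)$, this holds because the empirical law of the pairs converges in probability. For $(X_I,Z_I)$, superadditivity and convexity bound the expected KL divergence by $\log(4K)/n$.

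A joint law whose pair marginals are each within $\eta$ of their targets is within $2\eta$ of an exact coupling. To see this, remove mass at most $2\eta$ so that both marginals lie below their targets. The two deficits have the same $X$-marginal, so they can be coupled and added back.

Finally, the conditional entropy of an $\mathcal A$-valued variable is uniformly continuous in total variation. Indeed, it is the optimal log loss, and mixing a predictor with a small multiple of the uniform law makes that loss bounded at small cost. Thus
$$H_{\bar P}(X|Y,Z)\le n\,\bar{\mathbb E}\,h^*(U)+o(n). \tag{10}$$

Combining (9) and (10) gives $\log A\ge n\inf_ud_\pi(u)-o(n)$. Take the supremum over $\pi$. ∎

## E Proof of Theorem 5

**The data.** Let $k=\lfloor\sqrt N\rfloor$, and let $f:\{\pm1\}^k\to\{\pm1\}^k$ be one-way. Assign each pixel independently and uniformly to one of the blocks $O_1,\dots,O_k,H_1,\dots,H_k$. Then $S=\bigcup_jO_j$ is a uniform subset, and all blocks are nonempty except with probability $e^{-\Omega(\sqrt N)}$.

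To draw $X\sim p$, choose $\zeta\in\{\pm1\}^k$ uniformly. Set every pixel of $H_j$ to $\zeta_j$. Fill $O_j$ uniformly, subject to the product of its pixels being $f_j(\zeta)$.

Given $f(\zeta)$, one can generate $X_S$. An inpainter with error at most $1/2$ then returns a preimage with probability at least $1/2$. So no polynomial-size inpainter exists.

**The denoiser.** Fix $\gamma$. At least half of the pixels have $\gamma_i\ge1$, or at least half have $\gamma_i<1$. By a Chernoff bound, every block contains at least $N/(8k)$ pixels of the majority kind, except with probability $e^{-\Omega(\sqrt N)}$ over the assignment. Suppose this holds.

In the first case, the sign of $\sum_{i\in H_j}\xi_i$ recovers every $\zeta_j$, except with probability $e^{-\Omega(\sqrt N)}$. Given $\zeta$, the posterior means are $\zeta_j$ on $H_j$, and
$$\frac{\tau_i+f_j(\zeta)\prod_{i'\in O_j\setminus\{i\}}\tau_{i'}}{1+f_j(\zeta)\prod_{i'\in O_j}\tau_{i'}}\quad\text{for }i\in O_j,\qquad\tau_i=\tanh\xi_i .$$
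Use these formulas with the decoded $\zeta$. Knowing $\zeta$ can only lower the minimum mean squared error, so the excess loss is at most $4N$ times the decoding error.

In the second case, use the posterior means with the parity constraints removed. These are $\tau_i$ on $S$ and $\tanh\sum_{i\in H_j}\xi_i$ on $H_j$. The true posterior is this posterior reweighted by $\prod_j(1+f_j(\zeta)\prod_{i\in O_j}x_i)$. Each mean therefore changes by $O(k\eta)$, where
$$\eta=\max_j\max_{i\in O_j}\prod_{i'\in O_j\setminus\{i\}}|\tau_{i'}| .$$
The $|\tau_i|$ are independent, and their means are bounded away from $1$ when $\gamma_i<1$. So $\mathbb E\eta\le e^{-\Omega(\sqrt N)}$.

Except on an exponentially unlikely event, the inputs have polynomial magnitude, and polynomial-size circuits evaluate these formulas to exponential precision. Averaged over $\gamma$ and the assignment, the excess loss is thus $e^{-\Omega(\sqrt N)}$. By Markov's inequality, all but an $e^{-\Omega(\sqrt N)}$ fraction of sets $S$ admit an assignment with nonempty blocks and excess loss $e^{-\Omega(\sqrt N)}$. ∎
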